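\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\dng}[1]{{\sim}{#1}}
\newcommand{\dg}[1]{\mathrm{dg}({#1})}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Separated Logic Programs with Few Disjoint Choice Cycles Have Polynomially Many Stable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite ground normal logic program can have several stable models only if its dependence graph contains a choice cycle, that is, a cycle with an even and nonzero number of negative arcs.
The standard static bounds on the number of stable models require a small set of atoms meeting all these cycles.
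We ask what follows if the graph merely has few disjoint ones.
We treat separated programs, in which no strongly connected component contains all three of a choice cycle, an odd cycle and a negation-free cycle.
They include all tight programs, and all programs without odd cycles extended by arbitrary constraints.
We prove that a separated program with \(n\) atoms and at most \(k\) disjoint choice cycles has at most \((2n+1)^{f(k)}\) stable models, and that these can be listed in polynomial time for fixed \(k\).
Conversely, programs without odd cycles and with at most \(4k\) disjoint choice cycles can have \((n/7k)^{k/2}\) stable models.
The upper bound rests on a new Erd\H{o}s--P\'osa-type theorem for two-colored digraphs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Answer Set Programming (ASP), the solutions of a problem are represented by the stable models of a Logic Program (LP)~\cite{GL88}.
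Static analysis seeks to predict these models from the Dependence Graph (DG) of the program.
Three kinds of cycles occur in this graph, and they play different roles.
\emph{Choice cycles} have an even and nonzero number of negative arcs, and they generate alternatives.
\emph{Negative cycles} (or odd cycles) have an odd number of negative arcs, and they are used to reject alternatives.
\emph{Horn cycles} have no negative arc, and they express recursive definitions such as reachability.

How many stable models does a given DG allow?
Lin and Zhao~\cite{LZ04} gave a bound in terms of the total number of even cycles.
Trinh and Benhamou~\cite{TB24} transferred a theorem of Aracena~\cite{A08} from Boolean networks and obtained the bound \(2^{|U|}\), where \(U\) is any set of atoms meeting all choice cycles and all Horn cycles.
This was extended to three-valued semantics in~\cite{TBSF25}.
By the backdoor results of Fichte and Szeider~\cite{FS15}, it is enough that \(U\) meets the choice cycles.
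All these are \emph{covering} bounds.
The natural lower bound, however, comes from \emph{packing}: a graph with \(k\) disjoint choice cycles is the DG of a program with \(2^k\) stable models.
So one would like to know whether a combinatorial explosion always needs many disjoint choices.

For Boolean networks, packing bounds were studied by Aracena, Richard and Salinas~\cite{ARS17}.
When all cycles are counted, few disjoint cycles imply a small cover, by the theorem of Reed, Robertson, Seymour and Thomas~\cite{RRST96}.
This implication, known as the Erd\H{o}s--P\'osa property, fails for even directed cycles and for directed cycles through prescribed vertices.
The known substitutes allow the packed cycles to overlap~\cite{GKKW24,KKKK13}, and so they do not apply to a graph that only has few disjoint choice cycles.
The translation to Boolean networks does not help either.
It captures supported models, and Horn cycles alone can create exponentially many of those.

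In this work, we prove a packing bound for every \emph{separated} program, meaning that no strongly connected component of its DG contains cycles of all three kinds.
This covers the common style of encoding in which negative cycles come only from constraints, with no limit on recursion or on its interaction with choices.
If a separated program has \(n\) atoms and at most \(k\) disjoint choice cycles, then it has at most \((2n+1)^{f(k)}\) stable models, and they can be listed in polynomial time for fixed \(k\) (Theorem~\ref{thm:main}).
No covering bound can yield this result.
Indeed, we construct programs without negative cycles that have at most four disjoint choice cycles and arbitrarily many stable models.
The construction also shows that the exponent must grow with \(k\) (Theorem~\ref{thm:lower}).
We do not settle the case of programs that are not separated.

The main ingredient is a theorem on digraphs whose vertices have two colors (Theorem~\ref{thm:tame}).
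Suppose that there are few disjoint cycles using both colors.
They need not have a small cover.
We show that, after a few vertices are deleted, each strongly connected component has a color with the following property: however we make that color acyclic, the surviving two-colored cycles have a small cover.
This fits the stable semantics, because the derivation of a stable model is acyclic.

Section~\ref{sec:prelim} fixes the terminology.
Section~\ref{sec:main} proves the digraph theorem, the upper bound and the lower bounds.
Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

All programs and digraphs are finite.
Paths and cycles are directed and have no repeated vertex.
``Disjoint'' means vertex-disjoint, and ``component'' means strongly connected component.

An LP \(P\) consists of ground rules \(v \gets u_1 \land \dots \land u_a \land \dng{u_{a+1}} \land \dots \land \dng{u_b}\).
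Such a rule has \emph{head} \(v\), \emph{positive body} \(\{u_1,\dots,u_a\}\) and \emph{negative body} \(\{u_{a+1},\dots,u_b\}\).
For a set \(I\) of atoms, keep the rules whose negative body misses \(I\), erase their negative bodies, and let \(\Gamma(I)\) be the least model of the result.
A set \(M\) is a \emph{stable model} if \(\Gamma(M)=M\).
Equivalently~\cite{F94}, \(M\) is a model of \(P\) with a \emph{ranking} \(\rk\colon M\to\mathbb{N}\): each \(v\in M\) is the head of a rule whose body is true in \(M\) and whose positive body atoms have smaller rank than \(v\).

The operator \(\Gamma\) reverses inclusion.
Let \(W^-\) be the least fixed point of \(\Gamma^2\), and let \(W^+=\Gamma(W^-)\).
The \emph{well-founded pair} \((W^-,W^+)\) is computable in polynomial time, and \(W^-\subseteq M\subseteq W^+\) for every stable model \(M\)~\cite{VG93}.

The graph \(\dg{P}\) has the atoms as vertices.
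For each rule, it has a positive arc from each positive body atom to the head, and a negative arc from each negative body atom to the head.
Choice cycles, negative cycles and Horn cycles were defined in Section~\ref{sec:intro}.
The positive cycles of~\cite{TB24} are the choice cycles together with the Horn cycles.
A program is \emph{tight} if its DG has no Horn cycle.
A \emph{constraint} is a rule \(z\gets \mathit{body}\land\dng{z}\) with a fresh atom \(z\); it removes the stable models that satisfy \(\mathit{body}\).

\begin{definition}
We write \(\nu(P)\) for the maximum number of disjoint choice cycles in \(\dg{P}\).
The program \(P\) is \emph{separated} if no component of \(\dg{P}\) contains a choice cycle, a negative cycle and a Horn cycle at the same time.
\end{definition}

Adding constraints keeps a program separated and does not change \(\nu(P)\).

A \emph{two-colored digraph} is a digraph \(D\) with a partition \(V(D)=A\cup B\).
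A subgraph is \emph{mixed} if it meets both \(A\) and \(B\).
A strongly connected subgraph is mixed exactly when it contains a mixed cycle.
A strongly connected signed digraph has no negative cycle if and only if its vertices split into two \emph{sides} \(A\) and \(B\) such that the negative arcs are exactly those between the sides~\cite{HNC65}.
The sides are unique up to exchange and are found in linear time.
The mixed cycles are then the choice cycles.

A \emph{bramble} is a family of strongly connected subgraphs, any two of which share a vertex.
A \emph{cover} is a set of vertices meeting every member, and the \emph{order} is the minimum size of a cover.
\emph{Arc covers} and the \emph{arc order} are defined in the same way with sets of arcs.
Let \(Z\) be a minimum cover and let \(|X|<|Z|\).
The union \(C(X)\) of the members avoiding \(X\) is strongly connected, and \(X\cup(Z\cap C(X))\) is a cover.
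Hence
\begin{equation}
\label{eq:core}
\text{all but at most \(|X|\) elements of \(Z\) lie in \(C(X)\).}
\end{equation}
The same holds for arcs.

A vertex set \(Z\) is \emph{well-linked} if, for all \(Z_1,Z_2\subseteq Z\) of equal size, there are \(|Z_1|\) disjoint paths from \(Z_1\) to \(Z_2\) avoiding the rest of \(Z\).
A minimum cover \(Z\) of a bramble is well-linked~\cite{R99}.
Indeed, if a set \(S\) with \(|S|<|Z_1|\) met all such paths, then \(S\cup(Z\setminus Z_1)\) or \(S\cup(Z\setminus Z_2)\) would be a smaller cover.

A \emph{cylindrical wall} of order \(w\ge2\) consists of disjoint concentric cycles \(C_1,\dots,C_w\) and \(2w\) disjoint radial paths, each meeting every cycle in a subpath.
The radial paths alternate between \emph{inward} ones, which visit the cycles in the order \(C_1,\dots,C_w\), and \emph{outward} ones, which visit them in the reverse order.
Each \(C_i\) contains a vertex of out-degree two.

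\section{Main Results}
\label{sec:main}

Theorems~\ref{thm:rrst} and~\ref{thm:wall} are known and are quoted without proof.
Lemmas~\ref{lem:bramble} and~\ref{lem:tight} use standard techniques of digraph structure theory; in particular, the idea of choosing one linkage minimal with respect to another comes from~\cite{RRST96,KK15}.
Lemma~\ref{lem:witness} refines the familiar link between even cycles and the well-founded semantics~\cite{LZ04}.
The new results are Lemma~\ref{lem:closing}, Theorem~\ref{thm:tame}, Proposition~\ref{prop:short}, and Theorems~\ref{thm:main} and~\ref{thm:lower}.
All constants below are computable from their parameters.

\subsection{Mixed Cycles in Two-Colored Digraphs}

We begin with the two results that we quote.

\begin{theorem}[\cite{RRST96}]
\label{thm:rrst}
For every \(k\) there is \(\rho(k)\) such that, in every digraph with at most \(k\) disjoint cycles, some set of at most \(\rho(k)\) vertices meets all cycles.
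\end{theorem}

\begin{theorem}[Directed grid theorem~\cite{KK15}, in the form used in~\cite{KKKX}]
\label{thm:wall}
For every \(w\) there is \(g\ge w\) with the following property.
If a digraph has a well-linked set \(Z\) of size \(g\), then it contains a cylindrical wall of order \(w\) such that, for every set \(F\) of \(w\) vertices of out-degree two in the wall, there are \(w\) disjoint paths from \(F\) to \(Z\) and \(w\) disjoint paths from \(Z\) to \(F\).
\end{theorem}

The goal of this subsection is the following property.

\begin{definition}
A two-colored digraph \(D\) is \emph{\((A,t)\)-tame} if, in every subgraph \(H\) of \(D\) such that \(H[A]\) is acyclic, some set of at most \(t\) vertices meets all mixed cycles.
We define \emph{\((B,t)\)-tame} symmetrically.
\end{definition}

We first show that a failure of tameness for one color produces a bramble in the other color.

\begin{lemma}
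\label{lem:bramble}
For all \(k,s\ge1\) there is \(h\) with the following property.
Let \(D\) have at most \(k\) disjoint mixed cycles, and suppose that \(D\) is not \((A,h)\)-tame.
Then \(D[B]\) contains a bramble of order at least \(s\) such that, whenever \(|X|<s\), its members avoiding \(X\) lie in a mixed component of \(D-X\).
\end{lemma}

\begin{proof}
Let \(w=4(k+1)s\), take \(g\) from Theorem~\ref{thm:wall}, and put \(h=2g(2k-1)\).
Let \(H\) witness that \(D\) is not \((A,h)\)-tame.

Consider a digraph \(H'\) whose maximum number of disjoint mixed cycles is \(j\ge1\), and which has no bramble of order at least \(g\) with mixed members.
We show by induction on \(j\) that at most \(2g(2j-1)\) vertices meet all its mixed cycles.
Suppose that \(H'-X\) had exactly one mixed component whenever \(|X|<2g\).
Then these components, for \(|X|<g\), would form a bramble of order at least \(g\).
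So for some \(X\) with \(|X|<2g\), the digraph \(H'-X\) has no mixed component or at least two.
In the first case we are done.
In the second, their packing numbers \(j_i\) satisfy \(j_i<j\) and \(\sum j_i\le j\), and \(2g+\sum 2g(2j_i-1)\le 2g(2j-1)\) vertices suffice.

It follows that \(H\) has a bramble of order at least \(g\) with mixed members.
After removing members, we may assume that its order is exactly \(g\).
Apply Theorem~\ref{thm:wall} in \(H\) to a minimum cover \(Z\).
Divide the wall into \(k+1\) disjoint bands, each made of \(4s\) consecutive cycles and the parts of the radial paths between them.
The bands are strongly connected, so one of them is not mixed.
It lies in \(B\), because \(H[A]\) is acyclic.

Number the cycles of this band \(C_1,\dots,C_{4s}\).
For \(1\le a\le 2s\), let \(K_a\) consist of \(C_a\), \(C_{4s+1-a}\), and the parts between them of the \(a\)-th inward and the \(a\)-th outward path.
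The \(K_a\) are strongly connected and pairwise intersect, and no vertex lies in three of them.
So they form a bramble of order at least \(s\).

Let \(|X|<s\).
Some inward path and some outward path avoid \(X\), so the wall cycles avoiding \(X\) lie in a single component \(K\) of \(H-X\).
Every \(K_a\) avoiding \(X\) lies in \(K\).
Choose \(F\) with one vertex on each wall cycle, and let \(C(X)\) refer to the bramble with mixed members.
Among the \(w\) paths from \(F\) to \(Z\), fewer than \(s\) meet \(X\), fewer than \(s\) start on a cycle that meets \(X\), and by~\eqref{eq:core} fewer than \(s\) end outside \(C(X)\).
Hence \(K\) reaches \(C(X)\) in \(H-X\).
In the same way, \(C(X)\) reaches \(K\).
Thus \(K\) is mixed, and it lies in a mixed component of \(D-X\).
\end{proof}

Next, we prepare the use of arc cuts.
For brambles \(\cA\) and \(\cB\), an \emph{\((\cA,\cB)\)-cut} is a vertex set \(U\) that contains a member of \(\cA\) and is disjoint from a member of \(\cB\).
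A strongly connected subgraph meeting both \(U\) and its complement has an arc leaving \(U\).
Therefore a member with no arc leaving \(U\) lies inside \(U\) if it belongs to \(\cA\), and outside \(U\) if it belongs to \(\cB\).

\begin{lemma}
\label{lem:tight}
Let \(N\ge1\), and let \(\cA,\cB\) be brambles of arc order greater than \(2N\) in a digraph \(D\) in which at least \(N\) arcs leave every \((\cA,\cB)\)-cut.
Let \(F\) be a spanning subgraph that contains all members and has no path from a member of \(\cA\) to a member of \(\cB\).
Let \(H\) be minimal such that \(F\subseteq H\subseteq D\) and at least \(N\) arcs of \(H\) leave every cut.
Call a cut \emph{tight} if exactly \(N\) arcs of \(H\) leave it. Then:
\begin{enumerate}
\item[(a)] every arc of \(H\) that is not in \(F\) leaves a tight cut;
\item[(b)] tight cuts exist, and they are closed under union and intersection;
\item[(c)] in \(F\), every vertex of the smallest tight cut is reachable from a member of \(\cA\), and every vertex outside the largest tight cut reaches a member of \(\cB\).
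\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) follows from the minimality of \(H\).
The vertices reachable from \(\cA\) in \(F\) form a cut that no arc of \(F\) leaves.
So \(H\ne F\), and a tight cut exists.

Given two tight cuts, each bramble has a member avoiding the at most \(2N\) arcs of \(H\) that leave them.
So their union and their intersection are cuts.
Both are tight, because the number of leaving arcs is a submodular function.

Let \(U\) be the smallest tight cut, and take a member of \(\cA\) inside it.
The vertices reachable from this member in \(H[U]\) form a cut, and every arc of \(H\) leaving this cut leaves \(U\).
So this cut is tight and equals \(U\).
By (a), all arcs of \(H[U]\) belong to \(F\).
The other half of (c) is symmetric.
\end{proof}

The next lemma is the core of the paper.
It says that two large brambles of different colors cannot be well connected to each other unless there are many disjoint mixed cycles.

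\begin{lemma}
\label{lem:closing}
For every \(k\ge1\) there is \(s\) with the following property.
Let \(\cA\) and \(\cB\) be brambles of order at least \(s\) in \(D[A]\) and \(D[B]\), respectively.
Suppose that, whenever \(|X|<s\), all members of \(\cA\cup\cB\) avoiding \(X\) lie in one component of \(D-X\).
Then \(D\) has \(k\) disjoint mixed cycles.
\end{lemma}

\begin{proof}
Let \(p=4k^2\).
By Ramsey's theorem, choose \(m\) such that every coloring of the \(2k\)-subsets of an \(m\)-set with four colors has a homogeneous set of size \(2p\).
Put \(N=2m(k+2)\).
Choose \(q\) such that every coloring of the \(2k\)-subsets of a \(q\)-set with \(4^{\binom{m}{2k}}\) colors has a homogeneous set of size \(N+2p\).
Put
\[
N'=q\,2^{N(N+3)}+N(N+5),\qquad s=2N'+1 .
\]

Replace each vertex \(v\) by an arc \(v'v''\) whose ends have the color of \(v\), and each old arc \(uv\) by \(u''v'\).
We keep the names \(D,\cA,\cB\).
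Every vertex now has in-degree one or out-degree one, so arc-disjoint paths share no inner vertex.
Associate with each arc the old vertex from which its tail arose.
This shows that both brambles have arc order at least \(s\), and that at least \(s\) arcs leave every \((\cA,\cB)\)-cut and every \((\cB,\cA)\)-cut.
It suffices to find \(k\) arc-disjoint mixed cycles in the new digraph.

\smallskip
\emph{Step 1: many paths from \(\cB\) to \(\cA\).}
Apply Lemma~\ref{lem:tight} to \((\cB,\cA)\) and \(N'\), where \(F\) consists of the arcs of all members.
Call the resulting graph \(H_1\).
Let \(R_B\) be the smallest tight cut and let \(R_A\) be the complement of the largest one.
By (c), \(R_B\subseteq B\) and \(R_A\subseteq A\).
Let \(\cA'\) and \(\cB'\) consist of the members inside \(R_A\) and \(R_B\), respectively.
Each has arc order at least \(s-N'>N'\).
Let \(Z_A\) and \(Z_B\) be minimum arc covers of \(\cA'\) and \(\cB'\).

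We claim that \(H_1\) has \(N'\) arc-disjoint paths that start at the tails of distinct arcs of \(Z_B\) and end at the tails of distinct arcs of \(Z_A\).
Let \(Y\) be a set of fewer than \(N'\) arcs.
A member of \(\cB'\) and a member of \(\cA'\) avoid \(Y\).
They contain arcs of \(Z_B\setminus Y\) and \(Z_A\setminus Y\), and the first reaches the second in \(H_1-Y\).
The claim now follows from Menger's theorem.

Call these paths \emph{return paths}.
Exactly \(N'\) arcs of \(H_1\) leave \(R_B\), and exactly \(N'\) enter \(R_A\).
So no return path enters \(R_B\) or leaves \(R_A\).

\smallskip
\emph{Step 2: fewer paths from \(\cA\) to \(\cB\).}
Now let \(F\) consist of the arcs of the return paths and of the members of \(\cA'\cup\cB'\).
No arc of \(F\) leaves \(R_A\) or enters \(R_B\).
Apply Lemma~\ref{lem:tight} to \((\cA',\cB')\), \(N\) and \(F\), and obtain \(H\).
From now on, tight cuts refer to \(H\).
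By (c), the smallest tight cut lies in \(R_A\), and the complement of the largest lies in \(R_B\).

By Menger's theorem, \(H\) has arc-disjoint paths \(S_1,\dots,S_N\) from the former set to the latter, with no inner vertex in either set.
Each \(S_i\) leaves every tight cut exactly once, so it never enters one.

The path \(S_i\) has a subpath from \(R_A\) to \(R_B\) with no inner vertex in \(R_A\cup R_B\).
On this subpath, choose an arc \(e_i\) from \(A\) to \(B\).
The first arc of the subpath is not in \(F\).
Let \(d_i\) be the last arc not in \(F\) at or before \(e_i\).
The arcs after \(d_i\), up to and including \(e_i\), have their tails outside \(R_A\cup R_B\), so they lie on return paths.
As return paths share no inner vertex, these arcs, if there are any, all lie on one return path.
Discard it.

By (a), \(d_i=uv\) leaves a tight cut \(T\).
We show that it also leaves a member of any fixed maximal chain of tight cuts.
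Let \(U\) be the first member of the chain that contains \(u\).
If \(U\) is the smallest tight cut, then \(v\notin U\), since \(U\subseteq T\).
Otherwise let \(U'\) precede \(U\) in the chain.
Maximality gives \(U=U'\cup(U\cap T)\).
We have \(v\notin T\), and \(v\notin U'\) because \(S_i\) does not enter \(U'\).
So again \(v\notin U\).

We thus obtain tight cuts \(U_0\subset\dots\subset U_r\) with \(r\le N+1\), where \(U_0\) is the smallest, \(U_r\) is the largest, and every \(d_i\) leaves one of them.
The \emph{zone} of a vertex is the least \(z\) such that \(U_z\) contains it, or \(r+1\) if there is no such \(z\).
Zones never decrease along \(S_i\).

\smallskip
\emph{Step 3: selecting return paths.}
Discard the at most \(N(N+2)\) return paths that contain an arc leaving some \(U_z\).
Zones never increase along the others.
Let \(Y_0\) be the set of arcs of \(H\) leaving \(U_0\); these are the first arcs of the \(S_i\).
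The members of \(\cA'\) avoiding \(Y_0\) lie in \(U_0\).
So by~\eqref{eq:core}, at most \(N\) return paths end outside \(U_0\).
Symmetrically, at most \(N\) start inside \(U_r\).
Discard these too.
Altogether we have discarded at most \(N(N+5)\) paths.

An arc shared by \(S_i\) and a remaining return path \(Q\) has both ends in one zone.
The \emph{type} of \(Q\) is the set of pairs \((i,z)\) such that \(Q\) and \(S_i\) share an arc in zone \(z\).
There are at most \(2^{N(N+3)}\) types, so we can choose a set \(\cQ\) of \(q\) remaining paths of the same type.

Let \(J_i\) be the maximal subpath of \(S_i\) that contains \(e_i\) and has no arc on a path of \(\cQ\).
It contains \(d_i\).
So the zones \(\alpha_i\) and \(\beta_i\) of its first and last vertices satisfy \(\alpha_i<\beta_i\).

\smallskip
\emph{Step 4: the case where no \(U_z\) is left by \(m\) of the paths \(J_i\).}
In this case each zone belongs to fewer than \(2m\) of the intervals \([\alpha_i,\beta_i]\).
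Since interval graphs are perfect, \(k+2\) of the intervals are pairwise disjoint.
At least \(k\) of these contain neither \(0\) nor \(r+1\).

For such an \(i\), the arcs of \(S_i\) just before and just after \(J_i\) exist and lie on paths of \(\cQ\).
They are in zones \(\alpha_i\) and \(\beta_i\).
Fix \(Q\in\cQ\).
Since all types agree, \(Q\) shares arcs with \(S_i\) in both zones, necessarily before and after \(J_i\).
Follow \(S_i\) from the first of these arcs to the second, and return along \(Q\).
This closed walk contains \(e_i\) and stays in the zones of \([\alpha_i,\beta_i]\).
It contains a cycle through \(e_i\), which is mixed.
We obtain \(k\) disjoint mixed cycles.

\smallskip
\emph{Step 5: the case where some \(U=U_z\) is left by \(J_i\) for all \(i\) in a set \(I\) of size \(m\).}
Each \(Q\in\cQ\) enters \(U\) by exactly one arc \(a_Q\).
Let \(H_{\mathrm{in}}\) be the union of \(H[U_0]\), the parts of the paths \(Q\in\cQ\) after \(a_Q\), and the parts of the paths \(S_i\) before \(J_i\), for \(i\in I\).
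Let \(H_{\mathrm{out}}\) be the union of \(H-U_r\), the parts of the same paths \(Q\) before \(a_Q\), and the parts of the same paths \(S_i\) after \(J_i\).
The first graph lies inside \(U\) and the second lies outside.
The two graphs, the paths \(J_i\) with \(i\in I\), and the arcs \(a_Q\) are pairwise arc-disjoint.

Let \(I'\subseteq I\) and \(\cQ'\subseteq\cQ\) have sizes \(2p\) and \(N+2p\).
We claim that \(H_{\mathrm{in}}\) has \(p\) arc-disjoint paths from the heads of the \(a_Q\), for distinct \(Q\in\cQ'\), to the first vertices of the \(J_i\), for distinct \(i\in I'\).
To apply Menger's theorem, delete a set \(Y\) of arcs and some elements of \(\cQ'\) and \(I'\), fewer than \(p\) items in total.
Call \(Q\in\cQ'\) or \(i\in I'\) \emph{intact} if it is not deleted and the corresponding path \(Q\) or \(S_i\) avoids \(Y\).
More than \(N+p\) paths \(Q\) and more than \(p\) indices \(i\) are intact.

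Let \(C\) be the union of the members of \(\cA'\) avoiding \(Y_0\cup Y\).
It is a strongly connected subgraph of \(H[U_0]-Y\).
By~\eqref{eq:core}, some intact \(Q\) ends in \(C\).
Let \(E\subseteq Y_0\) consist of the first arcs of the \(S_i\) with \(i\) intact.
The set \(Y'=(Y_0\setminus E)\cup Y\) has fewer than \(N\) arcs.
So the vertices reachable from \(C\) in \(H-Y'\) do not form a cut, and hence they are not all in \(U_0\).
A path of \(H-Y'\) can leave \(U_0\) only through \(E\).
Thus \(C\) reaches, in \(H[U_0]-Y\), the first vertex of some \(S_i\) with \(i\) intact.
This gives a walk in \(H_{\mathrm{in}}-Y\) from the head of \(a_Q\) to the first vertex of \(J_i\), and the claim follows.
Symmetrically, \(H_{\mathrm{out}}\) has \(p\) arc-disjoint paths from the last vertices of distinct \(J_i\) with \(i\in I'\) to the tails of distinct \(a_Q\) with \(Q\in\cQ'\).

Order \(I\) and \(\cQ\) linearly, and consider \(2k\)-subsets \(I^*\subseteq I\) and \(\cQ^*\subseteq\cQ\).
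Call the pair \emph{in-good} if arc-disjoint paths of \(H_{\mathrm{in}}\) as above realize a monotone (increasing or decreasing) bijection from \(\cQ^*\) to \(I^*\).
Define \emph{out-good} likewise, with \(H_{\mathrm{out}}\) and a bijection from \(I^*\) to \(\cQ^*\).
These two properties color the pairs with four colors.
By the choice of \(q\) and then of \(m\), there are \(\cQ'\) and \(I'\) of the sizes above within which all pairs have the same color.
By the Erd\H{o}s--Szekeres theorem, \(2k\) of the \(p\) paths in the claim realize a monotone bijection.
So one of these pairs is in-good, and hence all are.
Likewise, all are out-good.

Take one such pair.
Join its paths in \(H_{\mathrm{in}}\) and \(H_{\mathrm{out}}\) by the paths \(J_i\) and the arcs \(a_Q\).
The resulting permutation of \(I^*\) is monotone, so it is the identity or the reversal, and it has at least \(k\) orbits.
The orbits give arc-disjoint closed walks, each containing some \(e_i\).
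Each of these walks contains a mixed cycle.
\end{proof}

We can now prove the digraph theorem.

\begin{theorem}
\label{thm:tame}
For every \(k\) there is \(t(k)\) with the following property.
If a two-colored digraph \(D\) has at most \(k\) disjoint mixed cycles, then there is a set \(X\) of at most \(t(k)\) vertices such that every component of \(D-X\) is \((A,t(k))\)-tame or \((B,t(k))\)-tame.
\end{theorem}

\begin{proof}
We use induction, with \(t(0)=0\).
For \(k\ge1\), take \(s\) from Lemma~\ref{lem:closing} for \(k+1\), and \(h\) from Lemma~\ref{lem:bramble} for \(k\) and \(s\).
Put \(t(k)=\max\{h,\ s+k\,t(k-1)\}\).

Suppose that \(D-X\) has at least two mixed components for some \(X\) with \(|X|<s\).
There are at most \(k\) of them, and each has at most \(k-1\) disjoint mixed cycles.
Apply the induction hypothesis to each, and add the resulting sets to \(X\).
Components that are not mixed are trivially tame.

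Otherwise, \(D-X\) has at most one mixed component whenever \(|X|<s\).
If \(D\) were neither \((A,h)\)-tame nor \((B,h)\)-tame, Lemma~\ref{lem:bramble} would give a bramble in each color.
These brambles would satisfy the hypothesis of Lemma~\ref{lem:closing}, and \(D\) would have \(k+1\) disjoint mixed cycles.
So \(D\) is tame for one color.
Tameness passes to subgraphs, so we may take \(X=\emptyset\).
\end{proof}

\subsection{Choice Cycles and Stable Models}

Let \(M\) be a stable model.
An arc of the DG is \emph{aligned} with \(M\) if it is positive and its ends have the same truth value, or it is negative and its ends have different truth values.
We first trace the atoms that the well-founded pair leaves undecided back along aligned arcs.

\begin{lemma}
\label{lem:witness}
Let \(M\) be a stable model of \(P\) with ranking \(\rk\), and let \(\Delta=W^+\setminus W^-\).
For every \(v\in\Delta\), one can select an aligned arc \(uv\) with \(u\in\Delta\), such that \(\rk(u)<\rk(v)\) whenever \(u,v\in M\), and every cycle of selected arcs is a choice cycle.
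\end{lemma}

\begin{proof}
Let \(v\in M\setminus W^-\), and take the rule for \(v\) given by the ranking.
Since \(v\notin W^-=\Gamma(W^+)\), this rule has a positive body atom \(u\notin W^-\) or a negative body atom \(u\in W^+\).
In the first case \(u\in M\setminus W^-\) and \(\rk(u)<\rk(v)\).
In the second case \(u\in W^+\setminus M\).
Select the corresponding arc.

Let \(v\in W^+\setminus M\), and take a rule that first derives \(v\) in the computation of \(\Gamma(W^-)\).
Its body is false in \(M\).
So it has a positive body atom \(u\in W^+\setminus M\), which is derived before \(v\), or a negative body atom \(u\in M\setminus W^-\).
Select the corresponding arc.

All selected arcs are aligned, so every cycle of selected arcs has an even number of negative arcs.
If it had none, either the ranks or the derivation stages would increase all around it.
\end{proof}

For a set \(K\) of atoms, let \(P[K,M]\) consist of the rules with head in \(K\) whose literals over atoms outside \(K\) are true in \(M\), with these literals erased.
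Its DG is a subgraph of \(\dg{P}[K]\), and it depends only on the values of the in-neighbors of \(K\) outside \(K\).
If \(M\) is a stable model of \(P\), then \(M\cap K\) is a stable model of \(P[K,M]\), with the restricted ranking.

The next proposition says that each stable model is determined by boundedly many atoms and boundedly many further bits.
The two sets in item (ii) are the extremal stable models known from the theory of signed programs~\cite{K89,T94}.

\begin{proposition}
\label{prop:short}
Let \(P\) be separated, let \(\nu(P)\le k\), and put \(t'(k)=k\max\{\rho(k),(k+1)t(k)\}\).
For every stable model \(M\), there is a set \(T\) of at most \(t'(k)\) atoms with the following property.
If \(K\) is a component of \(\dg{P}-T\) and \((W^-,W^+)\) is the well-founded pair of \(P[K,M]\), then
\begin{enumerate}
\item[(i)] \(M\cap K=W^-=W^+\), or
\item[(ii)] \(K\) has a choice cycle and no negative cycle, and \(M\cap K=(W^-\cap A)\cup(W^+\cap B)\) for one of the two ways of naming its sides \(A\) and \(B\).
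\end{enumerate}
\end{proposition}

\begin{proof}
Fix a ranking of \(M\).
Apply Lemma~\ref{lem:witness} to \(P[K,M]\).
If \(\Delta\) is not empty, the selected arcs contain a cycle.
So (i) holds whenever \(K\) has no aligned choice cycle.
It therefore suffices to treat the components \(G_0\) of \(\dg{P}\) that contain a choice cycle.
There are at most \(k\) of them.

Suppose that \(G_0\) has no Horn cycle.
Then every cycle of aligned arcs in \(G_0\) is a choice cycle.
By Theorem~\ref{thm:rrst}, at most \(\rho(k)\) atoms meet all these cycles.
Put them in \(T\).
Then (i) holds for every \(K\subseteq G_0\).

Otherwise \(G_0\) has no negative cycle, because \(P\) is separated.
Color \(G_0\) by its sides, and put in \(T\) the set \(X\) given by Theorem~\ref{thm:tame}.
Consider one of the at most \(k\) mixed components \(G_1\) of \(G_0-X\), and name the sides so that \(G_1\) is \((A,t(k))\)-tame.
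Let \(H\) be obtained from \(G_1\) by deleting every arc \(uv\) inside \(A\), unless \(u,v\in M\) and \(\rk(u)<\rk(v)\).
Then \(H[A]\) is acyclic, so at most \(t(k)\) atoms meet all mixed cycles of \(H\).
Put them in \(T\) as well.

A component \(K\subseteq G_0\) with a choice cycle lies in some such \(G_1\).
Consider
\[
\Delta'=(\Delta\cap A\cap M)\ \cup\ ((\Delta\cap B)\setminus M).
\]
An aligned positive arc preserves both the side and the truth value, and an aligned negative arc changes both.
So the selected arc into a vertex of \(\Delta'\) has its tail in \(\Delta'\).
If \(\Delta'\) were not empty, it would contain a cycle of selected arcs.
This cycle is mixed.
Its arcs inside \(A\) join atoms of \(M\) of increasing rank, so it lies in \(H-T\), which is impossible.
Hence \(\Delta'=\emptyset\).
Together with \(W^-\subseteq M\cap K\subseteq W^+\), this gives (ii).
\end{proof}

\begin{theorem}
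\label{thm:main}
There is a computable function \(f\) such that every separated LP \(P\) with \(n\ge1\) atoms and \(\nu(P)\le k\) has at most \((2n+1)^{f(k)}\) stable models.
Given \(P\) and such a \(k\), they can be listed in time \((2n+1)^{f(k)}\cdot|P|^{O(1)}\).
\end{theorem}

\begin{proof}
Enumerate the sets \(T\) of at most \(t'(k)\) atoms, together with all truth assignments to \(T\).
There are at most \((2n+1)^{t'(k)}\) possibilities.
For each, process the components \(K\) of \(\dg{P}-T\) in topological order.
The values already assigned determine the program \(P[K,M]\), and we compute its well-founded pair.
If \(K\) has a negative arc and no negative cycle, branch on the two sets in Proposition~\ref{prop:short}(ii).
Otherwise take \(W^-\) as the set of true atoms of \(K\).

A component at which we branch contains a choice cycle, so there are at most \(2^k\) branches.
Test each resulting set for stability, and remove duplicates.
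By Proposition~\ref{prop:short}, every stable model is found; note that in case (i) both branches give \(W^-\).
So we may take \(f(k)=t'(k)+k\).
\end{proof}

\subsection{Lower Bounds}

Finally, we show that the dependence on \(n\) in Theorem~\ref{thm:main} is necessary, even without negative cycles.

\begin{theorem}
\label{thm:lower}
For all \(k,N\ge1\), there is an LP \(P\) without negative cycles that has at most \(7kN^2\) atoms, satisfies \(\nu(P)\le4k\), and has at least \(N^k\) stable models.
Moreover, deciding whether a separated LP has a stable model is \(\mathrm{W}[1]\)-hard when the parameter is a given upper bound on \(\nu(P)\).
\end{theorem}

\begin{proof}
We use a gadget with input atoms \(x_1,\dots,x_N\).
For each \(m=1,\dots,N\), it has the rules
\begin{align*}
& o_{m,0}\gets x_m, \\
& o_{m,l}\gets o_{m,l-1},\qquad o_{m,l}\gets c_{m-1,l} && (1\le l\le m-1),\\
& b_m\gets\dng{o_{m,m-1}},\qquad c_{m,m}\gets\dng{b_m},\\
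& c_{m,m-1}\gets c_{m-1,m-1} && (m\ge2),\\
& c_{m,l}\gets o_{m,l}\land c_{m,l+1} && (1\le l\le m-2).
\end{align*}
Let \(P_N\) consist of one gadget with inputs \(p_1,\dots,p_N\), a primed gadget with inputs \(p_N,\dots,p_1\), and the rules \(p_j\gets c_{N,j}\land c'_{N,N+1-j}\) for \(1\le j\le N\).
It has \(2N^2+5N\le7N^2\) atoms.
The negative arcs are exactly those incident with some \(b_m\) or \(b'_m\).
So there is no negative cycle, and the choice cycles are the cycles through these atoms.

\smallskip
\emph{Stable models.}
Fix \(i\), and let \(p_i\) be the only true input.
In the first gadget, set
\[
c_{m,l}\text{ true iff }i\le l,\qquad
o_{m,l}\text{ true iff }i\le l\text{ or }i=m,\qquad
b_m\text{ true iff }i>m .
\]
Do the same in the primed gadget with \(N+1-i\) in place of \(i\).
Direct substitution shows that all gadget rules are satisfied.
The body of the rule for \(p_j\) is true exactly when \(j=i\).
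So we have a model.

In the reduct, the true atoms \(b_m\) and \(c_{m,m}\) are facts.
The other true atoms \(c_{m,l}\) are derived by induction on \(m\) and, for fixed \(m\), by descending induction on \(l\), where \(o_{m,l}\) is derived from \(c_{m-1,l}\).
The primed gadget behaves in the same way.
Then \(p_i\) is derived, and from it the remaining true atoms \(o_{m,l}\) and \(o'_{m,l}\).
So the model is stable, and \(P_N\) has at least \(N\) stable models.

\smallskip
\emph{Disjoint choice cycles.}
A gadget is acyclic, and only the atoms \(c_{N,l}\) have arcs leaving it.
A family of disjoint cycles therefore meets the gadget in disjoint \emph{passes}, each running from some \(o_{m_0,0}\) to some \(c_{N,l}\).
Such a pass meets each layer \(\{c_{m,1},\dots,c_{m,m}\}\) with \(m\ge m_0\) in an interval.
So the passes present in a layer are ordered by the second index, which we call their height.

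Consider the step from layer \(m-1\) to layer \(m\).
The passes that use the path \(o_{m,0},\dots,o_{m,m-1}\) occupy disjoint intervals of it.
They keep their order, and a pass starting at \(o_{m,0}\) is the lowest among them.
The only other possible pass uses the arc from \(c_{m-1,m-1}\) to \(c_{m,m-1}\).
It is highest in layer \(m-1\), and in layer \(m\) only a pass through \(b_m\) can be above it.
Thus new passes join at the bottom, and otherwise the order changes only by exchanging the top two.

It follows that the highest pass in any layer is one of the two that start first.
A pass through \(b_m\) is highest in layer \(m\).
So at most two passes in each gadget use a negative arc, and \(\nu(P_N)\le4\).
The disjoint union of \(k\) copies of \(P_N\) proves the first statement.

\smallskip
\emph{Hardness.}
Let an undirected graph on \(\{1,\dots,N\}\) be given.
Add two kinds of constraints to the \(k\) copies.
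The first forbids that all atoms \(p_j\) of a copy are false.
The second forbids that \(p_i\) in one copy and \(p_j\) in another are both true, when \(i\) and \(j\) are equal or non-adjacent.
The resulting program is separated and has at most \(4k\) disjoint choice cycles.
It has a stable model if and only if the graph has a clique of size \(k\).
The clique problem is \(\mathrm{W}[1]\)-hard~\cite{DF95}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Computing stable models}

For separated programs with a fixed bound on \(\nu(P)\), Theorem~\ref{thm:main} makes consistency, brave and cautious reasoning, and counting polynomial.
The algorithm never constructs a wall or a bramble.
It branches on a bounded number of atoms, computes well-founded pairs, and tries two completions in at most \(k\) components.
Our bound on the branching depth is enormous, so the result identifies a tractable class and does not give a practical running time.

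This class is not captured by backdoors that meet all choice cycles.
If a set \(U\) meets all of them, then there are at most \(2^{|U|}\) stable models~\cite{FS15}.
For \(P_N\), every such set therefore has at least \(\log_2N\) atoms, although \(\nu(P_N)\le4\).

\subsection{The three kinds of cycles}

Some bound on disjoint choice cycles is needed in any result that uses only the DG.
Suppose that a signed digraph has \(k\) of them.
Give each atom on these cycles the one-literal rule of its incoming cycle arc, and make all other atoms facts.
Realize each remaining arc by a redundant rule, obtained by adding the corresponding literal to the rule of its head.
Each cycle contributes two stable models~\cite{TB24}, so this program has \(2^k\) of them.

Separation is used once, in Proposition~\ref{prop:short}.
There it gives a component with both choice cycles and Horn cycles two sides that do not depend on the stable model, so one bit suffices to describe the completion.
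If the component also has a negative cycle, there are no such sides.
A bounded violation is harmless.
If deleting \(d\) atoms leaves no component with all three kinds of cycles, we can first branch on these atoms, at the cost of a factor \(2^d\).

\section{Conclusion and Future Work}
\label{sec:conclusion}

For separated programs, a bounded number of disjoint choice cycles implies that there are polynomially many stable models and that they can be listed in polynomial time.
The number of stable models can still be unbounded, even without negative cycles, and the degree of the polynomial must grow at least linearly with the packing number.

Two questions remain open.
The first is whether Theorem~\ref{thm:main} holds for programs that are not separated.
The second is the true growth of \(f\).
Our upper bound goes through the directed grid theorem and Ramsey's theorem, while our lower bound is linear.

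\begin{thebibliography}{99}

\bibitem{A08}
J.~Aracena.
Maximum number of fixed points in regulatory Boolean networks.
\emph{Bull. Math. Biol.}, 70, 2008.

\bibitem{ARS17}
J.~Aracena, A.~Richard, and L.~Salinas.
Number of fixed points and disjoint cycles in monotone Boolean networks.
\emph{SIAM J. Discrete Math.}, 31, 2017.

\bibitem{DF95}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
\emph{Theoret. Comput. Sci.}, 141, 1995.

\bibitem{F94}
F.~Fages.
Consistency of Clark's completion and existence of stable models.
\emph{Methods of Logic in Computer Science}, 1, 1994.

\bibitem{FS15}
J.~K. Fichte and S.~Szeider.
Backdoors to tractable answer set programming.
\emph{Artif. Intell.}, 220, 2015.

\bibitem{GL88}
M.~Gelfond and V.~Lifschitz.
The stable model semantics for logic programming.
In \emph{Proc. ICLP/SLP}, 1988.

\bibitem{GKKW24}
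M.~Gorsky, K.~Kawarabayashi, S.~Kreutzer, and S.~Wiederrecht.
Packing even directed circuits quarter-integrally.
In \emph{Proc. STOC}, 2024. arXiv:2311.16816.

\bibitem{HNC65}
F.~Harary, R.~Z. Norman, and D.~Cartwright.
\emph{Structural Models: An Introduction to the Theory of Directed Graphs}.
Wiley, 1965.

\bibitem{KKKK13}
K.~Kawarabayashi, D.~Kr\'al', M.~Kr\v{c}\'al, and S.~Kreutzer.
Packing directed cycles through a specified vertex set.
In \emph{Proc. SODA}, 2013.

\bibitem{KK15}
K.~Kawarabayashi and S.~Kreutzer.
The directed grid theorem.
In \emph{Proc. STOC}, 2015.

\bibitem{KKKX}
K.~Kawarabayashi, S.~Kreutzer, O.~Kwon, and Q.~Xie.
A half-integral Erd\H{o}s--P\'osa theorem for directed odd cycles.
arXiv:2007.12257.

\bibitem{K89}
K.~Kunen.
Signed data dependencies in logic programs.
\emph{J. Logic Programming}, 7, 1989.

\bibitem{LZ04}
F.~Lin and X.~Zhao.
On odd and even cycles in normal logic programs.
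In \emph{Proc. AAAI}, 2004.

\bibitem{R99}
B.~Reed.
Introducing directed tree width.
\emph{Electron. Notes Discrete Math.}, 3, 1999.

\bibitem{RRST96}
B.~Reed, N.~Robertson, P.~Seymour, and R.~Thomas.
Packing directed circuits.
\emph{Combinatorica}, 16, 1996.

\bibitem{TB24}
V.-G. Trinh and B.~Benhamou.
Static analysis of logic programs via Boolean networks.
arXiv preprint, July 2024.

\bibitem{TBSF25}
V.-G. Trinh, B.~Benhamou, S.~Soliman, and F.~Fages.
On the Boolean network theory of Datalog\(^\neg\).
arXiv:2504.15417.

\bibitem{T94}
H.~Turner.
Signed logic programs.
In \emph{Proc. ILPS}, 1994.

\bibitem{VG93}
A.~Van Gelder.
The alternating fixpoint of logic programs with negation.
\emph{J. Comput. System Sci.}, 47, 1993.

\end{thebibliography}
\end{document}
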